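\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathrm{const}}

\title{\bf Prescribed Spectra and Extensive Degeneracies\\ in Holographic Tensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove three results about the quartic uncolored $O(n)^3$ Majorana tensor model. First, its accidental degeneracies survive at large $n$, while its gaps close. Outside a fixed fraction of the bandwidth at each edge, every energy lies within $e^{-cn}$ of a level that is at least $e^{cn^3}$-fold degenerate after the symmetry has been factored out. Second, every Hermitian matrix with rational characteristic polynomial is, up to a scale and a shift, unitarily equivalent to a complete symmetry sector, for all large $n$. Hence no assignment of a random matrix ensemble to $n$ can describe all sectors. Third, estimating the lowest energy of a given sector is QMA-complete. For the Gurau--Witten model of any odd rank $d\ge3$ and even $n$, we prove the second result for simple, mirror symmetric spectra. The proofs use sectors of extremal charge, in which the tensor model is exactly a lattice gauge theory on a graph selected by the charges. We make no claim about singlets or typical sectors.
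\end{abstract}

\section{Introduction}

Holographic tensor models \cite{witten,KT,CT} have the large-$N$ diagrams of the Sachdev--Ye--Kitaev (SYK) model \cite{MS}, but they have a single coupling and no disorder. Their energy levels are therefore definite numbers. One would like to know whether these numbers resemble the levels of a black hole, which are expected to be exponentially dense, free of unexplained degeneracy, and correlated like the eigenvalues of a random matrix \cite{cotler}.

The smallest colored and uncolored models were diagonalized in \cite{bala} and \cite{KKS}. Both showed signs of level repulsion, together with two features foreign to SYK: large accidental degeneracies and gaps. Krishnan, Kumar and Sanyal \cite{KKS} left open whether these features persist at large $n$. They also used mirror and time reversal symmetry to assign an Andreev--Altland--Zirnbauer ensemble to each $n$, with period eight in the uncolored case. Later work re-examined the numerical evidence \cite{KKR}, bounded the energies, solved the models in which one index takes at most two values \cite{KMPT}, and found the singlet spectrum for $n=4$ \cite{PKPT}. We know of no earlier result on individual levels across the spectrum at large $n$.

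In this paper we obtain such results by identifying a large family of sectors exactly. By a \emph{sector} we mean the block of the Hamiltonian that belongs to one irreducible representation of the continuous symmetry. We show that a $U(1)$ lattice gauge theory with fermionic matter, on an arbitrary finite graph, is a sector of the quartic uncolored model. This has three consequences for that model.

Firstly, the degeneracies persist and the gaps do not (Theorem \ref{thm:deg}). Leave out any fixed fraction of the bandwidth at the two edges. For large $n$, every remaining energy is within $e^{-cn}$ of a level of multiplicity at least $e^{cn^3}$ in a single sector. As there are $N=n^3$ fermions, these exact degeneracies carry extensive entropy. The irreducible representations that occur have dimension only $e^{O(n^2\log n)}$.

Secondly, the spectrum of a sector can be prescribed (Theorem \ref{thm:spec}). Up to a scale and a shift, every Hermitian matrix with rational characteristic polynomial is a sector for all large $n$. In particular this holds for every SYK Hamiltonian with rational couplings, so the charges can play the part of the disorder. For each residue of $n$ modulo eight there are sectors of growing dimension with the level statistics of any of the ten ensembles, and others with Poisson statistics. In the Gurau--Witten model with even $n$ every sector is mirror symmetric, and for simple spectra with rational characteristic polynomial this is the only constraint (Theorem \ref{thm:GW}).

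Thirdly, finding the lowest energy of a sector to accuracy $1/n$ is QMA-complete (Theorem \ref{thm:QMA}). It is as hard as the general local Hamiltonian problem, although the Hamiltonian has no adjustable parameter.

Our sectors carry very large charges, and their level statistics are put in through the choice of those charges. The results are compatible with the expectation that singlets and typical sectors are chaotic.

Several ingredients come from elsewhere. States of maximal charge appear in \cite{KMPT}. It was noticed in \cite{PKPT} that maximizing one charge at $n=4$ leaves the $O(4)^2\times O(2)$ model, which is a special case of our Proposition \ref{prop:red}. The corner of maximal spin in another melonic model is studied in \cite{BLM}. Reduction to extremal weights is familiar for Kronecker coefficients \cite{manivel}, and was used in \cite{IMW} to prove that deciding their positivity is NP-hard. The gauge theories we meet are the quantum link models of \cite{QLM}. Conserved charges act as disorder in \cite{DFL}, and spin models with adjustable couplings are shown to simulate arbitrary Hamiltonians in \cite{CMP}.

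\section{(Un)colored Tensor Models and their Sectors}

The uncolored model has $n^3$ Majorana fermions with $\{\psi^{abc},\psi^{a'b'c'}\}=\delta^{aa'}\delta^{bb'}\delta^{cc'}$, acting irreducibly on a space of dimension $2^{\lfloor n^3/2\rfloor}$. We call the three index positions \emph{slots}. The Hamiltonian is\footnote{This is the normalization of \cite{PKPT}. It is $H'/4$ in the notation of \cite{KKS}.}
\begin{equation}\label{H}
H_n=\sum\psi^{abc}\psi^{ab'c'}\psi^{a'bc'}\psi^{a'b'c}-\frac{n^4}{4}.
\end{equation}
The subtraction removes exactly the terms with a repeated fermion. What remains consists of
\[
\tau_n=\tfrac14n^3(n-1)^2(n+2)
\]
distinct monomials, each with coefficient $\pm4$. The factor $4$ arises because the double transpositions of the four fermions in \eqref{H} amount to renamings of the summation indices. Exchanging two slots sends $H_n$ to $-H_n$, so the spectrum is symmetric about zero \cite{KKS}. We will use the bound \cite[eq.~(3.24)]{KMPT}
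\begin{equation}\label{KMPT}
\|H_n\|\le\tfrac14n^3(n+2)\sqrt{n-1}.
\end{equation}

The Gurau--Witten model of odd rank $d\ge3$ has Majorana tensors $\psi_0,\dots,\psi_d$, normalized in the same way. Each pair of colors $A,B$ has a slot, with one index on $\psi_A$ and one on $\psi_B$. These are contracted in
\begin{equation}\label{GW}
H^{\rm GW}_n=i^{(d+1)/2}\sum\psi_0\psi_1\cdots\psi_d .
\end{equation}

Both models commute with one copy of $\mathfrak{so}(n)$ per slot. The Hilbert space decomposes as $\bigoplus_\lambda V_\lambda\otimes\mathcal M_\lambda$, where $V_\lambda$ is irreducible with highest weight $\lambda$. The Hamiltonian acts only on the multiplicity spaces $\mathcal M_\lambda$. Its restriction to $\mathcal M_\lambda$ is the \emph{sector} $\lambda$.

\section{Extremal Sectors of the Uncolored Model}

\subsection{The Reduced Hamiltonian}

In each slot we pass to the basis $(e_{2j-1}\pm ie_{2j})/\sqrt2$, indexed by $\pm j$. For odd $n$ the remaining vector has index $0$. Contractions now pair $a$ with $-a$. Writing $p=(a,b,c)$, we have $\psi_p^\dagger=\psi_{-p}$, $\{\psi_p,\psi_{p'}\}=\delta_{p,-p'}$ and
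\begin{equation}\label{Hw}
H_n=\sum\psi_{a,b,c}\wedge\psi_{-a,b',c'}\wedge\psi_{a',-b,-c'}\wedge\psi_{-a',-b',-c},
\end{equation}
where $\wedge$ is the antisymmetrized product. We regard $\psi_p$ as a creation operator, with occupation number $N_p=\psi_p\psi_{-p}=1-N_{-p}$.

A \emph{labeling} consists of three odd real functions $x_a,y_b,z_c$, one for each slot. We specify it by listing the positive labels and their multiplicities. Put $\xi(p)=x_a+y_b+z_c$. The operator
\[
\Xi=\sum_{\xi(p)>0}\xi(p)\,(N_p-\tfrac12)
\]
is a Cartan generator of $\mathfrak{so}(n)^3$, so its top eigenspace $\F$ is preserved by $H_n$. In $\F$ all modes with $\xi(p)>0$ are filled. The modes with $\xi(p)=0$ are unconstrained, and we call them \emph{active}.

Let $\mathfrak l$ be the centralizer of $\Xi$ in $\mathfrak{so}(n)^3$. It has a summand $\mathfrak u(k)$ for each positive label of multiplicity $k$, and a summand $\mathfrak{so}(m)$ for each slot with $m$ zero labels. On $\F$ it acts through the active modes, up to constant shifts of its abelian charges.

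Finally, let $F_x(t)=\sum_a\sgn(t+x_a)$ with $\sgn0=0$, and define $F_y,F_z$ likewise. For a mode $p$ with labels $(x,y,z)$ set
\begin{equation}\label{eps}
\eps_p=F_x(z-y)+F_y(x-z)+F_z(y-x).
\end{equation}
The function $F_x$ is odd. If $t>0$ is not an $x$-label, then
\begin{equation}\label{count}
F_x(t)=\#\{a:|x_a|<t\}\equiv n\pmod 2 .
\end{equation}

\begin{proposition}\label{prop:red}
\emph{(a)} The multiplicity space of any irreducible representation of $\mathfrak l$ occurring in $\F$ is a complete sector of $H_n$.

\emph{(b)} Let $H^{\rm act}$ be the sum of the terms of \eqref{Hw} in which all four modes are active. On $\F$,
\begin{equation}\label{red}
H_n=E_0+\sum_{\{p,-p\}\ \rm active}2\eps_p(N_p-\tfrac12)+H^{\rm act},
\qquad E_0=\frac14\sum_p\eps_p\sgn\xi(p).
\end{equation}
\end{proposition}

\begin{proof}
(a) Choose positive roots for which $\Xi$ is dominant. The top eigenspace $V^{\rm top}_\lambda$ of $\Xi$ in $V_\lambda$ is generated from the highest weight vector by the lowering operators in $\mathfrak l$. It is thus the irreducible $\mathfrak l$-module of highest weight $\lambda$. Since $\mathfrak l$ contains the whole Cartan subalgebra, different $\lambda$ give inequivalent modules. Now $\F=\bigoplus V^{\rm top}_\lambda\otimes\mathcal M_\lambda$, the sum being over those $\lambda$ for which $\lambda(\Xi)$ is maximal. This proves (a).

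(b) The inactive modes are in a Fock state. By Wick's theorem, the compression of a term of \eqref{Hw} to $\F$ is the signed sum over partial contractions that leave only active modes. The contraction of $\psi_p$ with $\psi_{p'}$ is $\frac12\delta_{p,-p'}\sgn\xi(p)$.

Let the first mode $p$ have labels $(x,y,z)$. Contracting the third and fourth fermions forces $b'=-b$ and $c'=-c$. This leaves $\psi_p\wedge\psi_{-p}=N_p-\frac12$ with coefficient $\frac12F_x(z-y)$. Contracting the second and fourth leaves the same operator with coefficient $-\frac12F_y(z-x)$. Contracting the second and third leaves it with coefficient $\frac12F_z(y-x)$. The three coefficients add up to $\frac12\eps_p$.

The other three single contractions give the same total, by the double transpositions. Since $p$ and $-p$ contribute equally, we get the quadratic term of \eqref{red}. The double contractions are obtained from the first three by replacing $N_p-\frac12$ with $\frac12\sgn\xi(p)$, and they give $E_0$.
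\end{proof}

\subsection{Lattice Gauge Theories}\label{sec:gauge}

From now on, all real parameters that we introduce are chosen so that they and the number $1$ are linearly independent over $\mathbb Q$. A \emph{spectator} is a label of multiplicity one, in one slot, whose value is a new parameter. It can be placed in any interval. It belongs to no active mode, so it affects \eqref{red} only through $E_0$ and the $\eps_p$. We call it \emph{small} if it lies in $(0,1)$.

Take a simple graph on the vertices $1,\dots,M$, a number of flavors $k\ge1$, and a positive integer $\kappa_e$ for each edge. Choose $10<u_1<\dots<u_M<10.1$ and use the following positive labels:
\begin{itemize}
\item slot $x$: the label $2$ with multiplicity $k$, and $u_i+u_j$ with multiplicity $\kappa_e$ for each edge $e=ij$;
\item slot $y$: the labels $u_i-1$;
\item slot $z$: the labels $u_i+1$.
\end{itemize}
Each slot also gets the same number $m\equiv n\pmod2$ of zero labels. The remaining indices get spectators, which are small unless we say otherwise.

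No two slots share a nonzero label. So an active mode has either three zero labels or none. In the second case, up to an overall sign, $y+z$ equals $u_i-u_j-2$ or $-u_i-u_j$. The first is minus an $x$-label only if $i=j$, and the second only if $ij$ is an edge. These active modes are therefore
\begin{equation}\label{modes}
s^\dagger_{i\alpha}:\ (2,\ u_i-1,\ -u_i-1),\qquad
r^\dagger_{ij\mu}:\ (u_i+u_j,\ 1-u_i,\ -1-u_j)
\end{equation}
and their conjugates. Here $\alpha\le k$, $\mu\le\kappa_e$, and $(i,j)$ runs over both orderings of each edge.

Any two fermions in a term of \eqref{Hw} have opposite labels in some slot. Thus the modes with zero labels interact only with each other. Their terms form a copy of $H_m$, and they have $\eps_p=0$.

For a term made from \eqref{modes}, the first two modes have opposite $x$-labels, so $y+z+y'+z'=0$. In this relation both the sum of the coefficients of the $u_i$ and the constant term must vanish. It follows that $y,y'$ have opposite signs, and so do $z,z'$. The last two modes carry $(-y,-z')$ and $(-y',-z)$. Hence the term contains one each of $s^\dagger,s,r^\dagger,r$. Exactly one of its four equivalent orderings starts with $s^\dagger$, and $s^\dagger_{i\alpha}s_{j\alpha}$ must be followed by $r^\dagger_{ij\mu}r_{ji\mu}$. We conclude that
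\begin{equation}\label{Hact}
H^{\rm act}=H_m+4\sum_{(i,j)}\sum_{\alpha,\mu}s^\dagger_{i\alpha}s_{j\alpha}\,r^\dagger_{ij\mu}r_{ji\mu}.
\end{equation}

Next we choose a representation of $\mathfrak l$. For an edge $e=ij$ with $i<j$, put
\[
h_e=\sum_\mu r^\dagger_{ji\mu}r_{ji\mu},\qquad U_e=\sum_\mu r^\dagger_{ji\mu}r_{ij\mu}.
\]
The modes on the edge span $\Lambda(\mathbb C^{\kappa_e}\otimes\mathbb C^2)$. For $1\le\sigma_e\le\kappa_e$, the representation $\Lambda^{\sigma_e}\mathbb C^{\kappa_e}$ of $\mathfrak u(\kappa_e)$ occurs there with multiplicity space $\mathrm{Sym}^{\sigma_e}\mathbb C^2$. This is a spin $\sigma_e/2$, on which
\[
h_e\in\{0,\dots,\sigma_e\},\qquad U_e|h\rangle=\sqrt{(h+1)(\sigma_e-h)}\,|h+1\rangle .
\]
Write $N_i=\sum_\alpha s^\dagger_{i\alpha}s_{i\alpha}$. Once the $\sigma_e$ are fixed, the charges of the labels $u_i-1$ and $u_i+1$ are, up to constants, $Q_i$ and $-Q_i$, where
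\begin{equation}\label{gauss}
Q_i=N_i+\sum_{j>i}h_{ij}-\sum_{j<i}h_{ji}.
\end{equation}
Fixing them imposes Gauss's law, with $h_e$ as the electric flux.

It remains to evaluate the quadratic term. From \eqref{eps} and \eqref{modes},
\begin{align*}
\eps_i&=-F_x(2u_i)+F_y(u_i+3)+F_z(u_i-3),\\
\eps_{ij}&=-F_x(2+u_j-u_i)+F_y(u_i+2u_j+1)-F_z(2u_i+u_j-1).
\end{align*}
After $N_i$ is eliminated with \eqref{gauss}, the coefficient of $h_e$ is $4\Delta_e=2(\eps_j-\eps_i+\eps_{ji}-\eps_{ij})$. We will never put a $y$-label in $(31,32)$, or a $z$-label in $(7,8)\cup(29,30)$. Let $\nu_x(s,t)$ and $\nu_y(s,t)$ count the labels in the interval $(s,t)$, with multiplicity. Then \eqref{count} gives
\begin{equation}\label{Delta}
\Delta_e=\nu_x(2-u_j+u_i,\,2+u_j-u_i)-\nu_x(2u_i,2u_j)+\nu_y(u_i+3,u_j+3).
\end{equation}
For $m\le1$, $H_m$ is zero and acts on a one-dimensional space. We have therefore proved the following.

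\begin{proposition}\label{prop:gauge}
Take $m\le1$. Fix the $\sigma_e$, the $Q_i$ and an irreducible representation of the flavor algebra $\mathfrak u(k)$. The resulting multiplicity space, if nonzero, is a complete sector. On it
\begin{equation}\label{QLM}
H_n=\const+4\sum_{e=ij,\ i<j}\Big[\Delta_eh_e+\sum_\alpha\big(s^\dagger_{j\alpha}s_{i\alpha}U_e+\text{\rm h.c.}\big)\Big].
\end{equation}
\end{proposition}

This is the $U(1)$ quantum link model with $k$ flavors and no plaquette term. Apart from any spectators used to adjust \eqref{Delta}, it requires only $n=O(k+M+\sum\kappa_e)$.

\subsection{Chains}\label{sec:chain}

Let $k=1$ and let the graph be the path $1,2,\dots,M$, with edge $j$ joining $j$ to $j+1$. Take $Q_1=1$ and all other $Q_j=0$. Gauss's law reads
\begin{equation}\label{step}
N_j=h_{j-1}-h_j,\qquad h_0=1,\quad h_M=0 .
\end{equation}
Since $N_j\in\{0,1\}$, there are exactly $M$ states. In the $j$th, one fermion sits at $j$ and unit flux runs along the edges before it. So \eqref{QLM} equals $\const+4J$, where $J$ is a Jacobi (real symmetric tridiagonal) matrix with
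\begin{equation}\label{jacobi}
J_{j+1,j+1}-J_{jj}=\Delta_j,\qquad J_{j,j+1}=\sqrt{\sigma_j}.
\end{equation}
With only small spectators, $\Delta_j=1-\kappa_j$. An $x$-spectator in $(2u_j,2u_{j+1})$ lowers $\Delta_j$ by one, and a $y$-spectator in $(u_j+3,u_{j+1}+3)$ raises it by one. Neither affects any other edge. \emph{Thus the $\Delta_j$ can be arbitrary integers.} A disjoint union of paths gives independent chains, whose energies add.

\section{Degeneracies and Gaps in the Eigenvalue Spectrum}

\begin{theorem}\label{thm:deg}
For each $\delta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$. Every real $E$ with $|E|\le(1-\delta)\|H_n\|$ is within $e^{-cn}$ of an eigenvalue of $H_n$ that has multiplicity at least $e^{cn^3}$ in a single sector.
\end{theorem}

The degeneracy comes from macroscopic blocks of active modes that occur in no quartic term. Their energy depends only on how many of them are filled. We reach $E$ by combining three contributions. A smaller model $H_m$ brings us within $O(n^{7/2})$, the blocks supply the integer part of the remainder, and chains supply its fractional part. We need two lemmas, proved in Appendices \ref{app:norm} and \ref{app:cantor}.

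\begin{lemma}\label{lem:norm}
For $n\ge2$ and $m\le n$ we have $(\tau_m/\tau_n)\|H_n\|\le\|H_m\|\le\|H_n\|$. For large $n$, $\|H_n\|\ge n^4/20$.
\end{lemma}

\begin{lemma}\label{lem:cantor}
For $\ell\ge3$ and $\sigma\in\{1,2\}^{\ell-1}$, let $\chi(\sigma)$ be the largest eigenvalue of the Jacobi matrix with diagonal $(8,0,\dots,0)$ and off-diagonal entries $\sqrt{\sigma_j}$. There is an absolute constant $K$ such that every real number is, modulo $1$, within $O(16^{-\ell})$ of some sum $\chi(\sigma^1)+\dots+\chi(\sigma^K)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:deg}]
\emph{The labeling.} Fix a small $\eta>0$, depending on $\delta$. Let $\ell$ be the largest even integer not exceeding $\eta n$. We combine two sets of labels.
\begin{itemize}
\item Take $K$ disjoint paths, each on $\ell$ consecutive vertices, with $k=1$ and all $\kappa_e=2$. Use $O(\ell)$ spectators to make $\Delta_e=-8$ on the first edge of each path and $\Delta_e=0$ on the others.
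\item Choose $w\in(10^3,10^3+1)$ and $v_1<v_2$ in $(10^4,10^4+1)$. Add the $x$-label $2w$, the $y$-labels $v_s-w$ and the $z$-labels $v_s+w$, for $s=1,2$, all with multiplicity $\ell$. Add one $x$-spectator in $(2v_1,2v_2)$.
\end{itemize}
These use at most $n_0$ indices in each slot, for an even number $n_0=O(\ell)$. We take $\eta$ small enough that $n_0\le n/4$. For any $m\equiv n\pmod2$ with $0\le m\le n-n_0$, complete the labeling with $m$ zero labels and small spectators.

By rational independence, the second set adds exactly two blocks of $\ell^3$ complex active modes, with labels $(2w,v_s-w,-v_s-w)$. A term of $H^{\rm act}$ containing one of them would require an $x$-label $v_s+v_{s'}$, so there is no such term. Their energies are
\[
\eps^{(s)}=-F_x(2v_s)+F_y(v_s+3w)+F_z(v_s-3w).
\]
Each of these three values of $F$ lies between $n-n_0$ and $n$. Thus $\eps:=\eps^{(1)}$ lies in $[n/2,2n]$. The extra spectator makes $\eps^{(2)}=\eps-2$. By \eqref{count}, the $\eps_p$ of all block and chain modes are independent of $m$ and congruent to $n$ modulo $2$.

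Put $H_m$ in its highest or lowest level and each chain in its highest level. Put $\ell^3/2+I_s$ fermions in block $s$. We obtain the eigenvalue
\begin{equation}\label{level}
\pm\|H_m\|+E_0(m)+C(\sigma)+4\sum_{r=1}^K\chi(\sigma^r)+2\eps(I_1+I_2)-4I_2 ,
\end{equation}
with degeneracy at least $\prod_s\binom{\ell^3}{\ell^3/2+I_s}$. Here $C(\sigma)=O(n^2)$ is the constant left over from the chains, and it does not depend on $m$. Changing one $\sigma_e$ changes it by $\pm2\eps_{ij}$. Hence $C(\sigma)$ is independent of $\sigma$ modulo $2g$, where $g=\gcd(n,2)$.

\emph{Choice of $m$.} The constant $E_0$ is a sum of $3n^4$ bounded terms, each depending on four indices. Changing the labels of $r$ indices per slot therefore changes it by $O(rn^3)$. It vanishes when all labels are zero. So
\[
E_0(m+2)-E_0(m)=O(n^3),\qquad E_0(n-n_0)=O(\eta n^4).
\]
Lemma \ref{lem:norm} and \eqref{KMPT} give
\[
0\le\|H_{m+2}\|-\|H_m\|=O(n^{7/2}),\qquad \|H_{n-n_0}\|\ge(1-O(\eta))\|H_n\|.
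\]
Follow $-\|H_m\|+E_0(m)$ from $m=n-n_0$ down to $m\le1$, and then $+\|H_m\|+E_0(m)$ back up. This sequence has steps $O(n^{7/2})$. Since $\|H_n\|\ge n^4/20$, for small $\eta$ it starts below $-(1-\delta)\|H_n\|$ and ends above $(1-\delta)\|H_n\|$. We choose a member within $O(n^{7/2})$ of $E$.

\emph{Choice of $\sigma$ and $I_s$.} By Lemma \ref{lem:cantor}, we can choose $\sigma$ so that $E$ minus the first four terms of \eqref{level} is within $O(16^{-\ell})$ of $2T$, for some $T\in g\mathbb Z$. Necessarily $T=O(n^{7/2})$. Since $\eps\equiv n\pmod2$, there is an integer $I$ such that $\eps I-T$ is even and $|\eps I-T|\le\eps$. Set $I_2=(\eps I-T)/2$ and $I_1=I-I_2$. The last two terms of \eqref{level} then add up to $2T$. Both $I_s$ are $O(n^{5/2})=o(\ell^3)$. So \eqref{level} is within $O(16^{-\ell})$ of $E$, and its degeneracy is at least $2^{\ell^3}$ for large $n$.

\emph{A single sector.} Every weight in the Hilbert space has coordinates in $\frac12\mathbb Z$ of size at most $n^2/2$. Thus only $e^{O(n\log n)}$ highest weights occur, and Weyl's formula gives $\dim V_\lambda\le e^{O(n^2\log n)}$. In some sector the level therefore has multiplicity at least $2^{\ell^3}e^{-O(n^2\log n)}$.
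\end{proof}

In particular, the number of distinct levels grows at least exponentially in $n$. The reflections, slot permutations and time reversal cannot account for the degeneracy, because they extend the connected symmetry group only by a bounded index.

\section{Random Matrix Ensembles}

We now ask which spectra a sector can have, first in the uncolored model and then in the colored one.

\subsection{Spectra of the Uncolored Model}

\begin{theorem}\label{thm:spec}
Let $W$ be an $M\times M$ Hermitian matrix.

\emph{(a)} Suppose its characteristic polynomial has rational coefficients. Then there is a positive integer $L$ such that, for every sufficiently large $n$, some sector of $H_n$ is unitarily equivalent to $4LW+\const$.

\emph{(b)} Suppose only that $\|W\|\le1$. For any positive integer $L$ and any $n\ge2M+4L$, some sector of $H_n$ is unitarily equivalent to $4LW'+\const$, where $\|W'-W\|\le3/L$.
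\end{theorem}

\begin{proof}
(a) Assume first that the eigenvalues are distinct. The uniform measure on them has rational moments. Its monic orthogonal polynomials therefore satisfy
\[
tP_{j-1}(t)=P_j(t)+a_jP_{j-1}(t)+b_{j-1}^2P_{j-2}(t)
\]
with rational $a_j$ and rational $b_j^2>0$. In the orthonormal basis, multiplication by $t$ is the Jacobi matrix with entries $a_j,b_j$. This matrix is thus unitarily equivalent to $W$. Choose $L$ so that all $La_j$ and $L^2b_j^2$ are integers. Section \ref{sec:chain}, with $\sigma_j=\kappa_j=L^2b_j^2$ and $\Delta_j=L(a_{j+1}-a_j)$, gives the sector. Small spectators, and a zero label in each slot if $n$ is odd, bring the slots up to any larger size $n$ without changing the $\Delta_j$.

In general, factor the characteristic polynomial into squarefree rational factors and take the direct sum of their Jacobi matrices. Some $b_j$ now vanish. Appendix \ref{app:broken} constructs a link that carries flux and has an arbitrary integer $\Delta_j$, but no hopping term. We use it at those positions.

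(b) Order the eigenvalues of $LW$ increasingly and round them to integers. Use these as the diagonal of \eqref{jacobi}, with all $\sigma_j=\kappa_j=1$. This changes the diagonalized $LW$ by at most $\frac12+2$ in norm. The $\Delta_j$ are nonnegative and have sum at most $2L$. So each slot needs at most $M+2L$ positive labels.
\end{proof}

In (b), take $L=\lfloor n/8\rfloor$ and let $M\to\infty$ with $M=o(n)$. Every level of $W$ is then reproduced with error $o(1/M)$. We may take for $W$ normalized samples of any of the ten Gaussian ensembles, or diagonal matrices with independent uniform entries. The error is negligible compared with the mean spacing, so the sectors inherit the limiting spacing distribution. This works for all large $n$, whatever its residue modulo eight. The periodic table of \cite{KKS} records the algebra of the discrete symmetries, but neither it nor any other table can give the level statistics of all sectors.

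The constant in (a) is rational, by \eqref{red}. A totally real quintic with Galois group $S_5$ then shows that for large $n$ some levels cannot be written in radicals, in contrast with the $n=4$ singlets of \cite{PKPT}.

\subsection{Spectra of Gurau--Witten}

For even $n$, the product of all fermions of color $0$ anticommutes with \eqref{GW} \cite{bala,KKS}. It also commutes with the charges. So every sector has a mirror symmetric spectrum. We prove a converse.

\begin{theorem}\label{thm:GW}
Let $d\ge3$ be odd. Let $W$ be a Hermitian matrix of size $M\ge2$ with rational characteristic polynomial, whose spectrum is simple and symmetric about zero. There is a positive integer $L$ such that, for all sufficiently large even $n$, some sector of $H_n^{\rm GW}$ is unitarily equivalent to $LW$.
\end{theorem}

\begin{proof}
For a symmetric measure the $a_j$ above vanish. It is therefore enough to realize a Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{\kappa_j}$, for arbitrary positive integers $\kappa_j$.

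We label each slot as before, and let $\xi$ be the sum of the $d$ labels of a mode. Proposition \ref{prop:red}(a) holds with the same proof. The fermions in a term of \eqref{GW} have different colors, so there are no contractions. On $\F$ the Hamiltonian is just the sum of the terms whose modes are all active.

Take vertices $v_2,\dots,v_d$ of colors $2,\dots,d$, and vertices $t_1,\dots,t_M$, where $t_j$ has color $j\bmod2$. Form the simplicial complex with top simplices
\[
T_j=\{t_j,t_{j+1},v_2,\dots,v_d\},\qquad 1\le j<M .
\]
Call its faces with $d$ vertices \emph{facets}, and those with $d-1$ vertices \emph{ridges}. A ridge misses two colors $A,B$. Assign to its two orientations a pair of indices $\pm a$ in the slot $AB$. The ridge $f_j=T_j\setminus\{v_2,v_3\}$ is an exception and receives $\kappa_j$ pairs. Choose an independent parameter $\theta(g)$ for each face $g$ with $d-2$ vertices, and extend $\theta$ linearly to chains. Give the oriented ridge $f$ the label $\theta(\partial f)$. Fill the slots with spectators.

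An active mode of color $A$ is a choice of oriented ridges $f_B$, one for each $B\ne A$, with $\sum_B\partial f_B=0$. The face of $f_B$ that also misses color $C$ can cancel only against a face of $f_C$. Hence the $f_B$ agree on the colors they share, and they form the oriented boundary of a set of $d$ vertices. If that set contains two vertices $t_i$, then some $f_B$ contains both, because $d\ge3$. So the set is a facet. Thus the active modes are the oriented facets, with $\kappa_j$ copies of each of the two facets $R_j,R_j'$ that contain $f_j$.

In a term of \eqref{GW} with all modes active, any two of the $d+1$ facets share a ridge with opposite orientations. They therefore form $\pm\partial T_j$ for some $j$. Let $S_j=\{t_j,v_2,\dots,v_d\}$, and choose orientations so that
\[
\partial T_j=S_{j+1}-S_j+R_j'-R_j+(d-3\text{ further facets}).
\]
Then, on $\F$,
\[
H^{\rm GW}_n=\sum_j\omega_j\,s^\dagger_{j+1}s_j\,U_j\,O_j^\dagger+\text{h.c.}
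\]
Here $|\omega_j|=1$, the operator $U_j=\sum_\mu r'^{\dagger}_{j\mu}r_{j\mu}$ moves a fermion from $R_j$ to $R_j'$, and $O_j^\dagger$ fills the further facets.

Fix the abelian charges to be those of the state in which only $S_1$ and all copies of the $R_j$ are filled. Require invariance under each $\mathfrak{su}(\kappa_j)$. The occupation numbers of a state form an integer chain of facets, and the abelian charges measure its boundary. The complex is a cone, so any other chain with the same boundary differs by $\sum h_j\partial T_j$ with $h_j\in\mathbb Z$. The occupations of the $S_j$ obey \eqref{step}, which has $M$ solutions. Each gives one invariant state, since the invariants on $R_j,R_j'$ form a single spin $\kappa_j/2$. The matrix elements between consecutive states have modulus $\sqrt{\kappa_j}$, and their phases can be absorbed into the basis.
\end{proof}

\section{Lowest Energy of a Sector}

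\begin{theorem}\label{thm:QMA}
The following promise problem is QMA-complete. The input is $n$ in unary, the highest weight $\lambda$ of a nonzero sector of $H_n$, and rationals $E_\pm$ with $E_+-E_-\ge1/n$. One must decide whether the lowest energy in the sector is at most $E_-$ or at least $E_+$.
\end{theorem}

\begin{proof}
\emph{Membership.} Let $\Xi_j$ be the standard Cartan generators and $\mathcal C$ the quadratic Casimir. The penalty
\[
\sum_j(\Xi_j-\lambda_j)^2+(\mathcal C-\mathcal C(\lambda))^2
\]
commutes with $H_n$. Its kernel consists of the highest weight vectors of weight $\lambda$, and its nonzero eigenvalues are at least $1/16$. Adding a polynomially large multiple of it to $H_n$ reduces the problem to the ground energy of a sum of polynomially many Pauli strings with polynomial coefficients. That problem is in QMA.

\emph{Hardness.} Piddock and Montanaro \cite[Theorem 2]{PM} proved that the following is QMA-complete: estimate to inverse polynomial accuracy the ground energy of $\sum_ew_e(XX+YY+ZZ)_e$, on an arbitrary graph, with polynomially bounded weights $w_e\ge0$. After shifting, rescaling and rounding, we may take the Hamiltonian to be
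\[
H_{\rm Heis}=\sum_e\sigma_e(\mathrm{SWAP}_e-1),
\]
with polynomially bounded positive integers $\sigma_e$ and thresholds at least $3$ apart. Double the number of vertices by adding isolated ones. Every multiplet can then be paired with one of equal spin, so the ground energy is attained on an $SU(2)$ singlet.

Apply Proposition \ref{prop:gauge} to this graph, with $k=2$, $\kappa_e=\sigma_e$, all $Q_i=1$, and flavor spin zero. Place $D$ spectators in the $x$-slot just above $2$. By \eqref{Delta}, they add $D$ to every $\Delta_e$. So in this sector
\[
\tfrac14(H_n-\const)=D\mathcal N+V,\qquad\mathcal N=\sum_eh_e .
\]
Here $V$ is independent of $D$, and $\|V\|\le v$ for a polynomially bounded $v\ge1$.

Let $P$ project on $\mathcal N=0$, where each vertex holds one spin-$\frac12$ fermion, and let $\bar P=1-P$. Then $PVP=0$, the range of $VP$ has $\mathcal N=1$, and
\[
PV^2P=\sum_e\sigma_e\sum_{\alpha,\beta}P\,s^\dagger_{i\alpha}s_{j\alpha}s^\dagger_{j\beta}s_{i\beta}\,P=-H_{\rm Heis}.
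\]
The lowest eigenvalue $\zeta$ of $D\mathcal N+V$ lies in $[-v,0]$. For $D\ge4v$, the operator $\bar P(D\mathcal N+V-\zeta)\bar P$ is positive definite on the range of $\bar P$. Taking the Schur complement, we see that $\zeta$ is also the lowest eigenvalue of
\[
-PV\big[\bar P(D\mathcal N+V-\zeta)\bar P\big]^{-1}VP=\frac{H_{\rm Heis}}{D}+O\!\left(\frac{v^3}{D^2}\right).
\]
If $D$ is a large constant times $v^3$, then $D\zeta$ is within $1$ of the ground energy of $H_{\rm Heis}$. The resulting thresholds for $H_n$ are at least $4/D\ge1/n$ apart, and $n$ is polynomially bounded.

Finally, rational independence was used only to exclude linear relations with boundedly many terms and bounded integer coefficients. There are polynomially many of these. So the parameters can be chosen successively as rationals of polynomial length. The weight $\lambda$ and the constant are then computed from the labeling and \eqref{red} in polynomial time.
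\end{proof}

\section{Conclusions}

We set out to decide which spectral features of the small tensor models survive at large $n$, and whether symmetry determines their random matrix behavior. In the quartic uncolored model, away from the spectral edges, the gaps close exponentially fast and there are exact degeneracies of extensive entropy. The sectors of that model realize every rational Hermitian matrix up to scale and shift. For even $n$, those of the colored models realize every such matrix with a simple, mirror symmetric spectrum, up to scale. The common reason is that a highest weight has of order $n$ entries, which is enough to encode a graph and its couplings.

The method sees only sectors of extremal charge. It does not determine the level statistics of singlets, nor the degeneracy of the level containing a typical state. Our bound on the gaps is $e^{-cn}$, whereas spacings as small as $e^{-cn^3}$ are expected \cite{KMPT}. These questions remain open. Any proof of random matrix statistics in a class of sectors will have to use an assumption on their charges that excludes the ones constructed here.

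\appendix

\section{Norm of the Hamiltonian}\label{app:norm}

We prove Lemma \ref{lem:norm}. Regard $H_m$ as the part of $H_n$ with all indices at most $m$, in the original real basis. Orthogonal transformations of the fermions preserve the norm of even operators. Averaging $H_n$ over sign changes of the other fermions gives $H_m$, so $\|H_m\|\le\|H_n\|$.

Next, average over $O(n)^3$ and over the permutations of the slots, weighted by their sign. On antisymmetrized quartic operators this is an orthogonal projection for the trace inner product, and it does not increase the operator norm. By the first fundamental theorem of invariant theory, the $O(n)^3$ invariants are spanned by the choices of one pairing of the four fermions in each slot. If two slots have the same pairing, the invariant is fixed by their exchange, so it averages to zero. Otherwise it is $\pm H_n$. The projection therefore has range $\mathbb CH_n$. Counting common monomials shows that it sends $H_m$ to $(\tau_m/\tau_n)H_n$, which gives the other inequality.

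For the last claim let $n$ be even. Take all $x_a=0$ and all $|y_b|=2$. Take $|z_c|=3$ on $2l$ indices and $|z_c|=1$ on the rest. There are no active modes, so $E_0$ is an eigenvalue. Modes with $|z|=3$ have $\eps_p=(n-2l)\sgn y$ and $\sgn\xi=\sgn z$, so their contributions cancel. Modes with $|z|=1$ have $\eps_p=-2l\sgn y$ and $\sgn\xi=\sgn y$. Hence $E_0=-\frac12n^2l(n-2l)$, which is asymptotic to $-n^4/16$ for $l=\lfloor n/4\rfloor$. Odd $n$ follows by monotonicity.\qed

\section{Sums of Chain Energies}\label{app:cantor}

We prove Lemma \ref{lem:cantor}. The idea that a few Cantor sets of continued fractions add up to an interval goes back to Hall \cite{hall}.

The off-diagonal part of the matrix has norm less than $3$. So $8\le\chi\le11$, and all other eigenvalues are at most $3$. Let $\phi$ be the positive unit eigenvector for $\chi$. The ratios $\rho_j=\phi_{j+1}/\phi_j$ satisfy
\[
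\rho_j=\frac{\sqrt{\sigma_j}}{\chi-\sqrt{\sigma_{j+1}}\,\rho_{j+1}},
\]
where the second term of the denominator is absent for $j=\ell-1$. Downward induction gives $\frac1{11}\le\rho_j\le\frac14$. In particular $\phi_1^2\ge\frac{15}{16}$ and $\phi_{\ell-1}^2\le16^{2-\ell}$.

Raise one $\sigma_j$ from $1$ to $2$. Let $B$ be the change in the matrix, and let $J',\chi',\phi'$ be the new matrix, eigenvalue and eigenvector. The variational principle gives
\[
\langle\phi,B\phi\rangle\le\chi'-\chi\le\langle\phi',B\phi'\rangle .
\]
Taking the expectation of $(J'-\chi')(J'-3)\ge0$ in $\phi$ gives also $\chi'-\chi\le\langle\phi,B\phi\rangle+\frac15\|B\phi\|^2$. Now $\langle\phi,B\phi\rangle=2(\sqrt2-1)\rho_j\phi_j^2$ and $\|B\phi\|^2=(\sqrt2-1)^2(1+\rho_j^2)\phi_j^2$. It follows that
\begin{equation}\label{incr}
\tfrac1{14}\phi_j^2\le\chi'-\chi\le\tfrac14\min\big(\phi_j^2,\,(\phi_j')^2\big).
\end{equation}

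Call a string $\sigma$ \emph{ready at scale $t$} if there is an $i$ such that $\phi_i^2>t$ and $\sigma_j=1$ for all $j>i$. It is then ready at all smaller scales. Put $\gamma=1/2000$. Suppose $\sigma$ is ready at a scale $t\ge16^{2-\ell}$, and let $j$ be the first index with $\phi_j^2\le t$. Then $i<j\le\ell-1$ and $\phi_j^2>t/121$. By \eqref{incr}, raising $\sigma_j$ increases $\chi$ by an amount in $(\gamma t,t]$. Also $(\phi_j')^2>\gamma t$, so the new string is ready at scale $\gamma t$.

Take $K=\gamma^{-2}$ strings, initially all ones, and put $t=\frac12$. Shift the target by an integer so that the deficit, meaning the target minus $\sum_r\chi(\sigma^r)$, lies in $[0,1]$. We maintain two conditions: all strings are ready at scale $t$, and the deficit lies in $[0,t/\gamma]$.

In one round, go through the strings and raise each as above, stopping as soon as the deficit is less than $t$. The deficit stays nonnegative. It does fall below $t$, because $K$ raises would remove more than $K\gamma t=t/\gamma$. Both conditions now hold with $t$ replaced by $\gamma t$. Repeat until $t<16^{2-\ell}$. The final deficit is less than $16^{2-\ell}/\gamma$.\qed

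\section{A Link without Hopping}\label{app:broken}

In the setting of Section \ref{sec:chain}, omit the edge between $i$ and $j=i+1$. Choose new parameters $\alpha\in(100,101)$ and $\beta\in(1000,1001)$, separately for each omitted edge. Add, with multiplicity one, the labels needed for the six modes
\[
o^v_{st}:\ (2+s\alpha+t\beta,\ \ u_v-1-s\alpha,\ \ -u_v-1-t\beta),\qquad v\in\{i,j\},\quad st\in\{10,01,11\}.
\]
The parameter $\alpha$ occurs only in the slots $x,y$, and $\beta$ only in the slots $x,z$. It follows that these modes and their conjugates are the only new active ones.

They occur in no term of $H^{\rm act}$. Indeed, by the double transpositions and conjugation we may suppose that the first mode is $o^v_{st}$. The second is then conjugate to some $o^{v'}_{st}$. The third would need the $x$-label $u_v+u_{v'}-s\alpha+t\beta$, which does not exist.

Fix the charges of the new labels by
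\[
N^i_{st}+N^j_{st}=N^v_{10}+N^v_{11}=N^v_{01}+N^v_{11}=1 .
\]
There are two solutions, indexed by $h\in\{0,1\}$. They have $N^i_{10}=N^i_{01}=N^j_{11}=h$, with the other three occupations equal to $1-h$. The modes $o^v_{01}$ and $o^v_{10}$ share their $y$-label and $z$-label, respectively, with $s_v^\dagger$. So, up to constants, $h$ enters \eqref{gauss} exactly as the flux of an edge $ij$, and \eqref{step} is unchanged.

The energy $4\Delta_i$ of this flux is twice a signed sum of eight numbers $\eps_p$. Each is congruent to $n$ modulo $2$ by \eqref{count}, so $\Delta_i$ is an integer. For the six new modes, the arguments in \eqref{eps} exceed $50$ in absolute value, and their signs do not depend on $v$. A zero label or a spectator below $50$ therefore shifts the energies of $o^i_{st}$ and $o^j_{st}$ equally. Consequently the spectators of Section \ref{sec:chain} still change $\Delta_i$ by $\pm1$, while small spectators and zero labels leave it unchanged. The new labels all exceed $50$ in absolute value, so they do not affect \eqref{Delta} on the ordinary edges.

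\end{document}
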